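# Sharp Second-Order Thresholds for the Numerical Approximation of Bang-Bang Bilinear Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider bang-bang solutions of bilinear elliptic control problems in two and three dimensions. Casas, Wachsmuth, and Wachsmuth analyzed them under a structural assumption and a second-order condition, which bounds the negative curvature by $\theta$ times an explicit constant. They obtained quadratic growth for $\theta<2$, and a first-order error estimate for all convergent sequences of discrete local solutions for $\theta<1$. We prove that the exact range for the error estimate is $\theta\le2$ for semilinear equations, and $\theta\le1+\sqrt2$ for equations that are linear in the state. Quadratic growth persists for $\theta<4$, and the number $4$ cannot be increased. For every $\theta$ strictly between the respective threshold and $4$, we construct a problem whose discrete local solutions can converge arbitrarily slowly to the unique global solution. These examples have bounded data, a disconnected control region, and a constant optimal control.

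## 1. Introduction

This article is concerned with the following optimal control problem: Minimize

$$J(u)=\tfrac12\|y_u-y_d\|_{L^2(\Omega)}^2, \tag{1.1}$$

where $y_u$ solves

$$Ay+b(\cdot,y)+\chi_\omega uy=f\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega, \tag{1.2}$$

over the set

$$\mathcal U_{\rm ad}=\{u\in L^\infty(\omega):\alpha\le u\le\beta\}. \tag{1.3}$$

The dimension is $n\in\{2,3\}$, and the precise assumptions are given in Section 3. We write $\|\cdot\|_p$ for $L^p$-norms. Local solutions are understood in the sense of $L^1(\omega)$.

Let $\bar u$ be a stationary control, and let the function $\bar\psi$ represent $J'(\bar u)$. Casas, Wachsmuth, and Wachsmuth [3] work with the structural assumption

$$|\{x\in\omega:|\bar\psi(x)|\le\varepsilon\}|\le K\varepsilon\quad\forall\varepsilon>0 \tag{1.4}$$

and the second-order condition

$$J''(\bar u)v^2\ge-\theta\kappa\|v\|_1^2\quad\forall v\in C^\tau_{\bar u},\qquad \kappa=\frac1{4(\beta-\alpha)K}. \tag{1.5}$$

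Here $\theta,\tau>0$. The cone $C^\tau_{\bar u}$ consists of the $v\in L^2(\omega)$ that vanish where $|\bar\psi|>\tau$, are non-negative where $\bar u=\alpha$, and are non-positive where $\bar u=\beta$. For $\theta<2$ they prove that there are $c,\delta>0$ with

$$J(u)\ge J(\bar u)+c\|u-\bar u\|_1^2\quad\text{for all }u\in\mathcal U_{\rm ad}\text{ with }\|u-\bar u\|_1\le\delta. \tag{1.6}$$

For $\theta<1$ they prove that every sequence of local solutions $\bar u_h$ of the finite element problems that converges to $\bar u$ satisfies

$$\|\bar u_h-\bar u\|_{L^1(\omega_h)}\le C(h+\alpha_h), \tag{1.7}$$

where $\alpha_h\ge0$ is a Tikhonov parameter.

This leaves open how large $\theta$ may be, and whether the gap between the two requirements is real. Our answers are collected in the following table.

| Conclusion under (1.4), (1.5) | Range in [3] | Holds for | Counterexample for every |
|---|---|---|---|
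| growth (1.6) | $\theta<2$ | $\theta<4$ | $\theta>4$ |
| estimate (1.7), general $b$ | $\theta<1$ | $\theta\le2$ | $\theta>2$ |
| estimate (1.7), $b=0$ | $\theta<1$ | $\theta\le1+\sqrt2$ | $\theta>1+\sqrt2$ |

Beyond the thresholds for (1.7), no order of convergence survives, see Theorem 4.2. In particular, the structural assumption and quadratic growth together do not imply any rate for discrete local solutions. The counterexamples use $A=-\Delta$ with $b(y)=y^3$ or $b=0$. Their data are bounded, $\omega$ is a finite union of cubes, and $\bar u\equiv\beta$. The slow discrete solutions are only locally optimal: minimizers over a fixed small ball around $\bar u$ satisfy (1.7) for all $\theta<4$. The positive results are proved under a relaxed form of (1.5), which also admits controls that switch. We do not decide whether (1.5) with $\theta=4$ implies growth.

Let us relate these results to the literature. Conditions of the type (1.5) go back to [2], and (1.4) was used for error estimates in [5]. Stability under such conditions is studied in [13]. No-gap conditions for quadratic growth are given in [4, 14], and quantitative sufficient conditions in [9]. Stability and error estimates have also been derived from joint growth conditions such as

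$$J'(\bar u)(u-\bar u)+J''(\bar u)(u-\bar u)^2\ge c\|u-\bar u\|_1^2, \tag{1.8}$$

see [12] for ordinary and [6, 11] for elliptic equations. For general functions it is known that quadratic growth need not imply stability of critical points, see [8].

The open ranges $\theta<4$ for (1.6) and $\theta<2$ for (1.7) need nothing new: they follow by inserting the classical bathtub principle into the arguments of [3]. Our contribution consists of the counterexamples, the endpoint $\theta=2$, and the threshold $1+\sqrt2$. The last one lies beyond the reach of (1.8), see Remark 3.8. It comes from the bilinear structure. For $b=0$, negative curvature arises to leading order only from the interaction between the zeros of the state and the zeros of the adjoint state.

## 2. Abstract framework

### 2.1. Lower bounds for the negative curvature

Let $X$ be a measurable space and $k>0$. For $j\in\mathbb N$, let $\nu_j$ be a probability measure on $X$, let $\ell_j\ge0$ be $\nu_j$-integrable, and let $Q_j$ be a symmetric bilinear form on the bounded measurable functions. Later, these will be rescaled versions of $|u_j-\bar u|\,dx$, $|\bar\psi|$, and $J''(\bar u)$ for almost stationary controls $u_j\to\bar u$.

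In the following assumptions, $\varepsilon_j\to0$, and $\phi,\phi':X\to[0,1]$ are arbitrary measurable functions.

**(H1)** $\nu_j(\{\ell_j\le t\})\le t$ for all $t>0$.

**(H2)** $\int\phi\,\ell_j\,d\nu_j+Q_j(1,\phi)\le\varepsilon_j$.

**(H3)** $Q_j(\phi,\phi)\ge-k\big(\int\phi\,d\nu_j\big)^2-\varepsilon_j$ and $|Q_j(\phi,\phi')|\le C$.

**(H4)** There are measurable partitions $X=Y_j\cup Z_j$ such that $|Q_j(\phi,\phi')|\le\varepsilon_j$ whenever $\phi$ and $\phi'$ vanish on $Z_j$, and $Q_j(\chi_{Z_j},\chi_{Z_j})\to P>0$.

**Theorem 2.1.** *Assumptions (H1)–(H3) imply $4k>2$. Assumptions (H1)–(H4) imply $4k>1+\sqrt2$.*

*Proof.* We omit the index $j$. By homogeneity, the first inequality in (H3) holds with an error $o(1)$ for every uniformly bounded sequence of non-negative functions $\phi$. From (H1) we get $\int\ell\,d\nu=\int_0^\infty\nu(\{\ell>t\})\,dt\ge\frac12$. Hence (H2) gives

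$$Q(1,1)\le-\tfrac12+o(1). \tag{2.1}$$

Suppose that $k\le\frac12$. The set $D=\{\ell>\frac34\}$ satisfies $\nu(D)\ge\frac14$ and $Q(1,\chi_D)\le-\frac34\nu(D)+o(1)$. For fixed $t>0$ we use $\phi=1+t\chi_D$ in (H3) and find

$$-\tfrac12\big(1+t\nu(D)\big)^2\le-\tfrac12-\tfrac32t\,\nu(D)+Ct^2+o(1).$$

Thus $t/8\le(C+\frac12)t^2$, which is false for small $t$. This proves the first claim.

Now let (H4) hold. Passing to a subsequence, we have $\nu(Y)\to\sigma\in[0,1]$. We set

$$T=\min_{t>0}\frac{P+k(1-\sigma+t)^2}{2t}>0$$

and denote the minimizer by $t_*$. A direct computation shows

$$T^2=k\big(2(1-\sigma)T+P\big). \tag{2.2}$$

We claim that every sequence of measurable sets $D\subset Y$ satisfies

$$-Q(\chi_Z,\chi_D)\le T\nu(D)+o(1). \tag{2.3}$$

It suffices to treat subsequences with $\nu(D)\to d$. For fixed $M>0$, the choice $\phi=\chi_Z+M\chi_D$ in (H3), together with (H4), yields

$$-2M\,Q(\chi_Z,\chi_D)\le P+k(1-\sigma+Md)^2+o(1).$$

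If $d>0$ we take $M=t_*/d$, and if $d=0$ we let $M\to\infty$. This proves (2.3).

By (H2), (H4), and (2.3), we have $\int_D\ell\,d\nu\le T\nu(D)+o(1)$ for $D\subset Y$. Taking $D=Y\cap\{\ell>t\}$ shows that $\nu(Y\cap\{\ell\le t\})\to\sigma$ for every $t>T$. With (H1) we infer $\sigma\le T$ and

$$\limsup\nu(Z\cap\{\ell\le t\})\le g(t):=\min\{t,\ \max(t,T)-\sigma\}\quad\forall t>0.$$

The function $g$ has slope one, except for a plateau of length $\sigma$ at height $T-\sigma$. Fatou's lemma gives

$$\liminf\int_Z\ell\,d\nu\ge\int_0^\infty\big(1-\sigma-g(t)\big)^+dt=\frac{(1-\sigma)^2}2+\sigma(1-T)^+\ge\frac{1+\sigma^2}2-\sigma T.$$

Next, we use (H2) with $\phi=\chi_Z$ and (2.3) with $D=Y$. This leads to

$$0<P\le2\sigma T-\frac{1+\sigma^2}2. \tag{2.4}$$

Consider the point $p=(1/T,\sigma/T)\in\mathbb R^2$. The positivity of the right-hand side of (2.4) means $|p-(0,2)|<2$. Hence $|p-(2,0)|>2\sqrt2-2$. Inserting (2.4) into (2.2), we arrive at

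$$\frac1k\le\frac2T-\frac{1+\sigma^2}{2T^2}=2-\frac12|p-(2,0)|^2<4\sqrt2-4=\frac4{1+\sqrt2}.\qquad\square$$

### 2.2. A finite-dimensional model with non-isolated minima

For $\mu\in\mathbb R^N$ we write $|\mu|=\sum_i|\mu_i|$. We consider two properties of a symmetric matrix $B\in\mathbb R^{N\times N}$.

**(T1)** $\mu^\top B\mu>-k|\mu|^2$ for all $\mu\in[0,\infty)^N\setminus\{0\}$.

**(T2)** There is $\mu^*\in(0,\infty)^N$ with $-(B\mu^*)_i>\mu_1^*+\dots+\mu_i^*$ for all $i$.

Smooth functions $m_1,\dots,m_N:(0,\infty)\to(0,\infty)$ are called *profiles* with ratio $\lambda\in(0,1)$ if

$$m_i'>0,\qquad m_i(\lambda t)=\lambda m_i(t),\qquad\sum_im_i(t)\le t\qquad\forall t>0.$$

Each $m_i$ is then a bijection of $(0,\infty)$. We define

$$W_B(\mu)=\sum_i\int_0^{\mu_i}m_i^{-1}(t)\,dt+\frac12\mu^\top B\mu,$$

so that $W_B(\lambda\mu)=\lambda^2W_B(\mu)$.

**Lemma 2.2.** *Let $B^0$ satisfy (T2). Then there are profiles and a compact box $\mathcal D\subset(0,\infty)^N$ such that $\min_{\mathcal D}W_B<\min_{\partial\mathcal D}W_B$ for all symmetric $B$ close to $B^0$.*

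*Proof.* We normalize $|\mu^*|=1$ and put $t_i=\mu_1^*+\dots+\mu_i^*$. By (T2), there are numbers $t_i'>t_i$ and $R$, and a small box $\mathcal D=\prod_i[\mu_i^*-\varepsilon,\mu_i^*+\varepsilon]$, such that

$$t_i'<-(B\mu)_i<R$$

for all $\mu\in\mathcal D$ and all $B$ close to $B^0$.

Let $g_i$ be smooth and non-decreasing, with $g_i=0$ on $(0,t_i]$ and $g_i=\mu_i^*$ on $[t_i',\infty)$. Then $\sum_ig_i(t)\le\min(t,1)$. For small $\gamma>0$ we choose $\lambda$ with $\lambda R\le t_1$ and $\lambda/(1-\lambda)\le\gamma t_1$, and we set

$$m_i(t)=\frac\gamma Nt+(1-2\gamma)\sum_{j\in\mathbb Z}\lambda^jg_i(\lambda^{-j}t).$$

Locally, all but finitely many terms of the series are constant. Thus $m_i$ is smooth, $m_i'>0$, and $m_i(\lambda t)=\lambda m_i(t)$. Given $t$, let $j_0$ be the smallest index with $\lambda^{-j_0}t>t_1$. Then

$$\sum_i\sum_j\lambda^jg_i(\lambda^{-j}t)\le t+\sum_{j>j_0}\lambda^j\le(1+\gamma)t.$$

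Hence $\sum_im_i(t)\le t$, and the $m_i$ are profiles.

For $t\in[t_i',R]$ we have $m_i(t)=\gamma t/N+(1-2\gamma)\mu_i^*/(1-\lambda)$. This lies in $(\mu_i^*-\varepsilon,\mu_i^*+\varepsilon)$ if $\gamma$ is small. Therefore $\partial_iW_B(\mu)=m_i^{-1}(\mu_i)+(B\mu)_i$ is negative on the face $\mu_i=\mu_i^*-\varepsilon$ and positive on the face $\mu_i=\mu_i^*+\varepsilon$. So no boundary point minimizes $W_B$ over $\mathcal D$. $\square$

## 3. Second-order analysis for bilinear control problems

We work in the setting of [3, Section 4].

**(A1)** The domain $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is bounded and convex with $C^{1,1}$ boundary. The set $\omega$ is open with $\bar\omega\subset\Omega$, and $0\le\alpha<\beta$. The operator $Ay=-\sum_{i,j}\partial_j(a_{ij}\partial_iy)+a_0y$ is uniformly elliptic, with $a_{ij}\in C^{0,1}(\bar\Omega)$ and $0\le a_0\in L^\infty(\Omega)$. Moreover, $f,y_d\in L^{\bar p}(\Omega)$ with $\bar p>n$.

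**(A2)** The Carathéodory function $b$ is of class $C^2$ in $y$, with $b(\cdot,0)=0$ and $b'\ge0$. For $y$ in bounded sets, $b'$ and $b''$ are bounded and $b''$ is uniformly continuous in $y$, uniformly with respect to $x$.

We recall some facts from [3, Sections 3.1 and 4]. Functions on $\omega$ are extended by zero. The adjoint state $\varphi_u\in H_0^1(\Omega)$ solves $A^*\varphi+b'(\cdot,y_u)\varphi+u\varphi=y_u-y_d$. Both $y_u$ and $\varphi_u$ are bounded in $W^{2,\bar p}(\Omega)\subset C^1(\bar\Omega)$, uniformly in $u\in\mathcal U_{\rm ad}$. The functional $J$ is weak\* sequentially continuous on $\mathcal U_{\rm ad}$, and $J'(u)$ is represented by $\psi_u=-\varphi_uy_u$. If $0\le c\in L^\infty(\Omega)$, the solution $w\in H_0^1(\Omega)$ of $Aw+cw=g$, or of $A^*w+cw=g$, satisfies

$$\|w\|_2\le C\|g\|_1,\qquad\|w\|_6\le C\|g\|_{6/5},\qquad\|w\|_\infty\le C\|g\|_2, \tag{3.1}$$

with $C$ independent of $c$.

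Let $\bar u$ be stationary, that is, $J'(\bar u)(u-\bar u)\ge0$ on $\mathcal U_{\rm ad}$. Its state and adjoint state are $\bar y$ and $\bar\varphi$, so that $\bar\psi=-\bar\varphi\bar y$. We put

$$\bar L=A+b'(\cdot,\bar y)+\bar u,\qquad\bar\rho=1-\bar\varphi\,b''(\cdot,\bar y),\qquad z_w=-\bar L^{-1}(\bar yw).$$

With the Green function $G$ of $\bar L$, the second derivative reads

$$J''(\bar u)(w,w')=\int_\Omega\bar\rho\,z_wz_{w'}\,dx+S(w,w')+S(w',w), \tag{3.2}$$

where

$$S(w,w')=\iint\bar\varphi(x)G(x,x')\bar y(x')\,w(x)w'(x')\,dx\,dx'.$$

Let $G^0$ be the Green function of the principal part of $A$. It is continuous off the diagonal. It is bounded by $C|x-x'|^{-1}$ for $n=3$ and by $C(1+|\log|x-x'||)$ for $n=2$, see [10, 7]. By $H^2$-regularity, the embedding $H^2(\Omega)\subset C^{0,\gamma_n}(\bar\Omega)$, and duality,

$$\|G^0(\cdot,x)-G^0(\cdot,x')\|_2\le C|x-x'|^{\gamma_n},\qquad\gamma_2=\tfrac56,\quad\gamma_3=\tfrac12. \tag{3.3}$$

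If $\bar c$ is the zero-order coefficient of $\bar L$, then $(G^0-G)(\cdot,x')=\bar L^{-1}(\bar c\,G^0(\cdot,x'))$. Since $G^0(\cdot,x')$ is bounded in $L^{5/2}(\Omega)$, we conclude from (3.1), (3.3), and the maximum principle that $G-G^0$ is continuous and

$$\|G-G^0\|_\infty\le C\|\bar c\|_{10},\qquad0\le G(x,x')\le C|x-x'|^{-1}, \tag{3.4}$$

with $C$ independent of $\bar c$.

For $u\in\mathcal U_{\rm ad}$ we always use the abbreviations

$$v=u-\bar u,\qquad s=\|v\|_1,\qquad E=J'(\bar u)v=\int_\omega|\bar\psi||v|\,dx.$$

Under (1.4) we have the bathtub estimate

$$E=\int_0^\infty\!\!\int_{\{|\bar\psi|>t\}}|v|\,dx\,dt\ge\int_0^\infty\big(s-(\beta-\alpha)Kt\big)^+dt=2\kappa s^2. \tag{3.5}$$

### 3.1. Growth and stability

We use the following relaxed second-order condition:

$$\forall\varepsilon>0\ \exists\delta>0:\quad J''(\bar u)v^2\ge-\theta\kappa s^2-\varepsilon E\quad\text{for all }u\in\mathcal U_{\rm ad}\text{ with }s\le\delta. \tag{3.6}$$

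Further, we define the residual $\operatorname{res}(u)=\|(\psi_u\operatorname{sgn}v)^+\|_{L^\infty(\omega)}$. It vanishes if $u$ is stationary.

**Theorem 3.1.** *Assume (A1) and (A2). Let the stationary control $\bar u$ satisfy (1.4) and one of the conditions (1.5) and (3.6).*

1. *If $\theta<4$, then (1.6) holds.*
2. *Suppose that $\theta\le2$, or that $\theta\le1+\sqrt2$ and $\operatorname{ess\,inf}\bar\rho>0$. Then there are $C,\delta>0$ such that*

$$\|u-\bar u\|_1\le C\operatorname{res}(u)\quad\text{for all }u\in\mathcal U_{\rm ad}\text{ with }\|u-\bar u\|_1\le\delta. \tag{3.7}$$

If $b$ is linear in $y$, then $\bar\rho\equiv1$. Note also that (3.7) makes $\bar u$ an isolated stationary control. The proof needs two lemmas.

**Lemma 3.2.** *As $s\to0$ we have, uniformly for measurable $w$ with $|w|\le|v|$,*

$$J'(u)w=J'(\bar u)w+J''(\bar u)(v,w)+o(s^2),\qquad J(u)-J(\bar u)=E+\tfrac12J''(\bar u)v^2+o(s^2).$$

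*The bounds for the remainders depend only on $\Omega$, $A$, $b$, $\beta$, and on bounds for $\|f\|_2$ and $\|y_d\|_2$.*

*Proof.* Let $e=y_u-\bar y$ and $\tilde e=\varphi_u-\bar\varphi$. We subtract the respective equations and use the mean value theorem, (3.1), and $\|v\|_p\le Cs^{1/p}$. This gives

$$\|e\|_2\le Cs,\qquad\|\tilde e\|_6\le Cs^{5/6},\qquad\|e\|_\infty+\|\tilde e\|_\infty\le Cs^{1/2}.$$

We have $\bar L(e-z_v)=R_1-ve$ with $|R_1|\le Ce^2$. Hence $\|R_1\|_2+\|e-z_v\|_2\le Cs^{3/2}$.

Let $\tilde z\in H_0^1(\Omega)$ solve $\bar L^*\tilde z=\bar\rho z_v-\bar\varphi v$. Then $\bar L^*(\tilde e-\tilde z)=R_2-v\tilde e$, where

$$R_2=\bar\rho(e-z_v)+\bar\varphi\,b''(\cdot,\bar y)e-\big(b'(\cdot,y_u)-b'(\cdot,\bar y)\big)\varphi_u.$$

By (A2), $\|R_2\|_2=o(s)$. Now (3.1) yields

$$\int|v|\big(|e-z_v|+|\tilde e-\tilde z|\big)dx\le Cs\big(\|R_1\|_2+\|R_2\|_2\big)+C\|v\|_{6/5}^2\,s^{1/2}=o(s^2).$$

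Moreover, $\int|ve\tilde e|\,dx\le\|v\|_{6/5}\|e\|_\infty\|\tilde e\|_6\le Cs^{13/6}$. The first expansion follows, because

$$\psi_u-\bar\psi=-\bar\varphi e-\bar y\tilde e-e\tilde e,\qquad J''(\bar u)(v,w)=-\int(\bar\varphi z_v+\bar y\tilde z)w\,dx.$$

The second one is obtained by integration along the segment from $\bar u$ to $u$. $\square$

The next lemma shows that the singularity of $G$ is absorbed by the first-order term.

**Lemma 3.3.** *For $|w|,|w'|\le|v|$ and $r>0$ we have*

$$\iint_{|x-x'|\le r}\big|\bar\varphi(x)G(x,x')\bar y(x')w(x)w'(x')\big|\,dx\,dx'\le C\big(r\|w\|_1\|w'\|_1+s^{1/2}E\big), \tag{3.8}$$

$$|J''(\bar u)(w,w')|\le C\big(\|w\|_1\|w'\|_1+s^{1/2}E\big). \tag{3.9}$$

*Moreover, (1.5) implies (3.6).*

*Proof.* We apply the identity $pq'+p'q=pq+p'q'-(p-p')(q-q')$ to the values of the Lipschitz functions $|\bar\varphi|$ and $|\bar y|$ at $x$ and $x'$. This gives

$$|\bar\varphi(x)\bar y(x')|\le|\bar\psi(x)|+|\bar\psi(x')|+C|x-x'|^2.$$

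Since $v$ is bounded, $\int|v(x')||x-x'|^{-1}dx'\le Cs^{1-1/n}\le Cs^{1/2}$. Together with (3.4), this proves (3.8). Taking $r=\operatorname{diam}\Omega$ and using $\|z_w\|_2\le C\|w\|_1$, we get (3.9).

Finally, let (1.5) hold. The function $w=v\chi_{\{|\bar\psi|\le\tau\}}$ belongs to $C^\tau_{\bar u}$, and $\|v-w\|_1\le E/\tau$. By (3.9), $J''(\bar u)v^2\ge J''(\bar u)w^2-C(s/\tau+s^{1/2})E$. This implies (3.6). $\square$

**Remark 3.4.** By (3.9), every stationary control with (1.4) satisfies (3.6) for some $\theta$. Condition (1.5) is much more restrictive. Let $A=-\Delta$ and $0<\bar\psi(x_0)<\tau$ at some $x_0\in\omega$. Then the integral kernel of (3.2) tends to $-\infty$ at $(x_0,x_0)$, and (1.5) fails for every $\theta$. Thus a control satisfying (1.4) and (1.5) cannot switch within a component of $\omega$. We therefore prove the positive results under (3.6), while the counterexamples satisfy the stronger condition (1.5).

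*Proof of Theorem 3.1.* By Lemma 3.3 we may assume (3.6). Lemma 3.2 and (3.5) give, for small $s$,

$$J(u)-J(\bar u)\ge\big(2-\varepsilon-\tfrac\theta2\big)\kappa s^2-o(s^2).$$

This proves the first part.

Suppose that (3.7) fails. Then there are $u_j\in\mathcal U_{\rm ad}$ with $0<s_j\to0$ and $\operatorname{res}(u_j)=o(s_j)$. We omit the index and define, on $X=\omega$,

$$d\nu=\frac{|v|\,dx}s,\qquad\ell=\frac{|\bar\psi|}{4\kappa s},\qquad Q(\phi,\phi')=\frac{J''(\bar u)(\phi v,\phi'v)}{4\kappa s^2},\qquad k=\frac\theta4.$$

*Verification of (H1)–(H3).* Assumption (H1) follows from (1.4) and $|v|\le\beta-\alpha$. For $0\le\phi\le1$ we have $J'(u)(\phi v)\le s\operatorname{res}(u)=o(s^2)$, so Lemma 3.2 gives (H2). In particular, $E+J''(\bar u)v^2\le o(s^2)$, and (3.6) implies $E=O(s^2)$. Since $\bar u+\phi v\in\mathcal U_{\rm ad}$, (H3) follows from (3.6) and (3.9). Theorem 2.1 yields $\theta>2$, which settles the first case.

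*Verification of (H4).* Let $\operatorname{ess\,inf}\bar\rho>0$. We put $Y=\{x\in\omega:|\bar y|<|\bar\varphi|\}$ and $Z=\omega\setminus Y$. Then

$$\|\bar yv\chi_Y\|_1+\|\bar\varphi v\chi_Z\|_1\le\int|\bar\psi|^{1/2}|v|\,dx\le(sE)^{1/2}\le Cs^{3/2}. \tag{3.10}$$

By (3.4) and (3.8) with $r=s^{1/4}$,

$$|S(w,w')|\le Cs^{9/4}+Cs^{-1/4}\|\bar\varphi w\|_1\|\bar yw'\|_1\qquad\text{for }|w|,|w'|\le|v|.$$

Hence $S(w,w')=O(s^{9/4})$ if $w$ vanishes on $Y$ or $w'$ vanishes on $Z$. Since $\|z_w\|_2\le C\|\bar yw\|_1$, we obtain the first requirement of (H4), as well as

$$Q(\chi_Z,\chi_Z)=\frac1{4\kappa s^2}\int_\Omega\bar\rho\,z_{v\chi_Z}^2\,dx+o(1).$$

Along a subsequence this converges to some $P\ge0$.

Assume that $P=0$. With (3.10) we get $\|z_v\|_2=o(s)$. For $\zeta\in C_c^\infty(\Omega)$ we have $\int\bar yv\zeta\,dx=-\int z_v\bar L^*\zeta\,dx=o(s)$. Thus the bounded sequence $\bar yv/s$ tends to zero weakly\* in $C(\bar\omega)^*$.

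For fixed $r>0$, a cut-off splits $G$ into a part supported in $\{|x-x'|\le r\}$ and a part that is continuous on $\bar\omega\times\bar\omega$. By (3.8), the first part contributes at most $Crs^2+o(s^2)$ to $|S(v,v)|$. By the weak\* convergence, the second part contributes $o(s^2)$. As $r$ is arbitrary, $Q(1,1)\to0$, in contradiction to (2.1).

Hence $P>0$, and Theorem 2.1 yields $\theta>1+\sqrt2$. This settles the second case. $\square$

### 3.2. Negative results

In this subsection, $\Omega$ is the unit ball of $\mathbb R^n$, $n\in\{2,3\}$, $A=-\Delta$, $\alpha=0$, and $\beta=1$. We will have $K=1$, so that $\theta\kappa=\theta/4=:k$.

**Theorem 3.5.** *Consider one of the cases*

- *(a) $b(y)=y^3$ and $2<\theta<4$,*
- *(b) $b=0$ and $1+\sqrt2<\theta<4$,*
- *(c) $b=0$ and $\theta>4$.*

*Then there are a finite union $\omega$ of open cubes with $\bar\omega\subset\Omega$ and data $f,y_d\in L^\infty(\Omega)$ such that $\bar u\equiv1$ is stationary, satisfies (1.4) with $K=1$, and satisfies (1.5) for every $\tau>0$.*

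*In case (c), $\bar u$ is not a local solution. In cases (a) and (b),*

$$J(u)\ge J(\bar u)+\frac{4-\theta}{16}\|u-\bar u\|_1^2\qquad\forall u\in\mathcal U_{\rm ad}, \tag{3.11}$$

*but there are local solutions $u_j\ne\bar u$ with $u_j\to\bar u$ in $L^1(\omega)$.*

The idea is to realize the model of Section 2.2 by a function $\bar\psi$ with $N$ isolated zeros. A *configuration* consists of

- distinct points $x_1,\dots,x_N\in\Omega$,
- pairs $(y_i,\varphi_i)\in\mathbb R^2$ in which exactly one entry is zero,
- a function $\rho$ with $\rho-1\in C_c^\infty(\Omega\setminus\{x_1,\dots,x_N\})$.

With $G_i=G^0(\cdot,x_i)$, its matrix is

$$B^0_{ij}=y_iy_j\int_\Omega\rho\,G_iG_j\,dx+(\varphi_iy_j+\varphi_jy_i)\,G^0(x_i,x_j),$$

where the last term is omitted for $i=j$.

**Lemma 3.6.** *Let profiles $m_i$ and a configuration be given, whose matrix $B^0$ satisfies (T1). Let either $b(y)=y^3$, or $b=0$ and $\rho\equiv1$. Then there are disjoint cubes $\omega_i$ centered at $x_i$, data $f,y_d\in L^\infty(\Omega)$, and a symmetric matrix $B$, as close to $B^0$ as we wish, such that the following holds for $\omega=\bigcup_i\omega_i$.*

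1. *The control $\bar u\equiv1$ is stationary and satisfies (1.4) with $K=1$ and (1.5) for every $\tau$. If $k<1$, it satisfies (3.11).*
2. *With $\mu_i(u)=\int_{\omega_i}(1-u)\,dx$ we have, as $\mu\to0$ in $[0,\infty)^N$,*

$$\min\{J(u)-J(\bar u):u\in\mathcal U_{\rm ad},\ \mu(u)=\mu\}=W_B(\mu)+o(|\mu|^2). \tag{3.12}$$

*Proof.* *The data.* Let $\psi_i(x)=m_i^{-1}(|\Omega|\,|x-x_i|^n)$ and $\psi_i(x_i)=0$. Then $\{\psi_i\le t\}$ is a ball of volume $m_i(t)$. The scaling property of $m_i$ implies $|D^l\psi_i(x)|\le C|x-x_i|^{n-l}$ for $l\le2$. Hence $\psi_i\in W^{2,\infty}(\Omega)$.

Let $\zeta\in C_c^\infty(\Omega\setminus\{x_1,\dots,x_N\})$ equal one on the support of $\rho-1$. For small $\gamma>0$, let $\zeta_i$ be smooth cut-off functions with values in $[0,1]$, equal to one near $x_i$, and supported in $\{|x-x_i|<\gamma\}$. The supports of $\zeta,\zeta_1,\dots,\zeta_N$ are then disjoint. We set

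$$(\bar y,\bar\varphi)=\Big(\gamma\zeta,\frac{1-\rho}{6\gamma}\Big)+\sum_{y_i\ne0}\zeta_i\Big(y_i,\frac{\psi_i}{y_i}\Big)+\sum_{\varphi_i\ne0}\zeta_i\Big(\frac{\psi_i}{\varphi_i},\varphi_i\Big).$$

We take cubes with $\bar\omega_i\subset\{\zeta_i=1\}$ and define

$$f=-\Delta\bar y+b(\bar y)+\chi_\omega\bar y,\qquad y_d=\bar y+\Delta\bar\varphi-(b'(\bar y)+\chi_\omega)\bar\varphi.$$

For fixed $\gamma$, these data are bounded independently of the size of the cubes. The control $\bar u\equiv1$ has state $\bar y$ and adjoint state $\bar\varphi$, and $\bar\psi=-\psi_i\le0$ on $\omega_i$. Thus $\bar u$ is stationary, and $\sum_im_i(t)\le t$ gives (1.4) with $K=1$.

*The second derivative.* The integral kernel of (3.2) is

$$\bar y(x)\bar y(x')\int_\Omega\bar\rho\,G(\cdot,x)G(\cdot,x')+G(x,x')\big(\bar\varphi(x)\bar y(x')+\bar\varphi(x')\bar y(x)\big).$$

On $\omega_i\times\omega_i$ the second term equals $G(x,x')(\psi_i(x)+\psi_i(x'))\ge0$. Let $\mathcal K$ be the kernel with these diagonal terms removed. It is continuous on $\bar\omega\times\bar\omega$, and we put $B_{ij}=\mathcal K(x_i,x_j)$.

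By taking first $\gamma$ and then the cubes small, we make $\|\bar\rho-\rho\|_\infty$ and $\|b'(\bar y)+\chi_\omega\|_{10}$ as small as we wish. By (3.3) and (3.4), the same is then true for $\sup_{\omega_i\times\omega_j}|\mathcal K-B^0_{ij}|$. Since the inequality in (T1) is strict, we obtain

$$J''(\bar u)w^2\ge\iint\mathcal K(x,x')\,w(x)w(x')\,dx\,dx'\ge-k\|w\|_1^2\qquad\text{for all }w\in L^2(\omega),\ w\le0.$$

This is (1.5). With Lemma 3.2 and (3.5) we get $J(u)-J(\bar u)\ge\frac{1-k}2s^2-o(s^2)$. The remainder bound does not depend on the size of the cubes, and $s\le|\omega|$. For $k<1$ and small cubes, (3.11) follows.

*The expansion.* Now all data are fixed. The only zeros of $\bar\psi$ in $\bar\omega$ are the $x_i$. So for every $\varepsilon>0$ there is $C_\varepsilon$ with

$$|\mathcal K(x,x')-B_{ij}|\le\varepsilon+C_\varepsilon\big(|\bar\psi(x)|+|\bar\psi(x')|\big)\quad\text{on }\omega_i\times\omega_j.$$

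The removed diagonal terms contribute at most $Cs^{1/2}E$, as in Lemma 3.3. Therefore Lemma 3.2 gives

$$\big|J(u)-J(\bar u)-E-\tfrac12\mu(u)^\top B\mu(u)\big|\le o(1)\,(s^2+E)\qquad\text{as }s=|\mu(u)|\to0.$$

For given small $\mu$, the term $E$ is minimized by taking $u=0$ on the balls of volume $\mu_i$ around $x_i$ and $u=1$ elsewhere. The minimal value is $\sum_i\int_0^{\mu_i}m_i^{-1}\,dt=O(|\mu|^2)$. This proves (3.12). $\square$

It remains to find suitable configurations.

**Lemma 3.7.** *If $4k>2$, there is a configuration whose matrix satisfies (T1) and (T2). If $4k>1+\sqrt2$, there is such a configuration with $\rho\equiv1$.*

*Proof.* *The first claim.* We choose $k_0\in(\frac12,k)$ and $N$ with $(N+3)/(2N)<k_0$. Let $\mu_i^*=1/N$ and $q_i=k_0-(i+1)/N$, so that $q^\top\mu^*>0$. The matrix

$$B^0=-k_0\mathbf 1\mathbf 1^\top+\frac{qq^\top}{q^\top\mu^*},\qquad\mathbf 1=(1,\dots,1)^\top,$$

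satisfies (T1). It also satisfies (T2), since $-(B^0\mu^*)_i=(i+1)/N$.

We take any distinct points $x_i$ and $(y_i,\varphi_i)=(1,0)$. Every symmetric matrix is then attained by a suitable $\rho$, provided that the products $G_iG_j$, $i\le j$, are linearly independent on $\Omega\setminus\{x_1,\dots,x_N\}$.

So let $\sum_{i,j}c_{ij}G_iG_j=0$ with $c$ symmetric. The leading singularity at $x_i$ shows $c_{ii}=0$. Let $H=\sum_{j\ne i}c_{ij}G_j$. It follows that the product of $H$ with the fundamental solution centered at $x_i$ is real analytic near $x_i$. On a line through $x_i$, the fundamental solution is a multiple of $\log|t|$ or of $1/|t|$, and neither is a quotient of analytic functions near $t=0$. Hence $H=0$ near $x_i$, and by analytic continuation $H\equiv0$. The poles of $H$ give $c_{ij}=0$.

*The second claim.* We place a zero of the state at the origin and surround it by $M$ dipoles at which the adjoint state vanishes. Let $l=1-1/\sqrt2$, and fix $d$ with $1+\sqrt2<2d<4k$. Then $2dl>1-l$ and $2d(1-2l)>1$. We fix $M$ with

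$$2d(1-2l)>1+l/M, \tag{3.13}$$

and distinct unit vectors $e_1,\dots,e_M$. For small $\delta>0$ we use the points

$$x_i^+=\delta e_i,\qquad x_0=0,\qquad x_i^-=(\delta+\delta^{3/2})e_i,$$

in the order $x_1^+,\dots,x_M^+,x_0,x_M^-,\dots,x_1^-$. By radial symmetry, $g^\pm=G^0(0,x_i^\pm)$ does not depend on $i$. We set

$$\Lambda=\delta^{n/2-13/6},\qquad(y_i^\pm,\varphi_i^\pm)=(\pm\Lambda,0),\qquad(y_0,\varphi_0)=\Big(0,\frac{-2d}{\Lambda(g^+-g^-)}\Big).$$

In the coordinates $\mu_0$, $\xi_i=\mu_i^-$, and $\eta_i=\mu_i^+-\mu_i^-$, the quadratic form is

$$\mu^\top B^0\mu=\|z_1(\eta)+z_2(\xi)\|_2^2-4d\mu_0\Big(\sum_i\xi_i+\Theta\sum_i\eta_i\Big),$$

where

$$z_1(\eta)=\Lambda\sum_i\eta_iG_i^+,\qquad z_2(\xi)=\Lambda\sum_i\xi_i(G_i^+-G_i^-),\qquad\Theta=\frac{g^+}{g^+-g^-}=O(\delta^{-1/2}|\log\delta|).$$

We claim that, as $\delta\to0$,

$$\|z_2(\xi)\|_2\le o(1)|\xi|,\qquad|\eta|+\Theta\Big|\sum_i\eta_i\Big|\le o(1)\|z_1(\eta)\|_2. \tag{3.14}$$

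The first bound follows from (3.3), since $\Lambda\delta^{3\gamma_n/2}=\delta^{1/12}$. For the second we use

$$\Lambda\sum_i\eta_i\zeta(x_i^+)=-\int z_1\Delta\zeta\,dx\qquad\forall\zeta\in C_c^\infty(\Omega).$$

A bump function at $x_i^+$, whose radius is a small multiple of $\delta$, gives $|\eta_i|\le C\Lambda^{-1}\delta^{n/2-2}\|z_1\|_2=C\delta^{1/6}\|z_1\|_2$. A fixed $\zeta$ equal to one near the origin gives $|\sum_i\eta_i|\le C\Lambda^{-1}\|z_1\|_2$. As $\Theta/\Lambda\to0$, (3.14) is proved.

*Verification of (T1).* Let $\mu\ge0$ with $|\mu|=1$. Then $2\sum_i\xi_i=1-\mu_0-\sum_i\eta_i$, and (3.14) yields, uniformly in $\mu$,

$$\mu^\top B^0\mu\ge\tfrac12\|z_1\|_2^2-o(1)\big(1+\|z_1\|_2\big)-2d\mu_0(1-\mu_0)\ge-\tfrac d2-o(1).$$

Since $d/2<k$, (T1) holds for small $\delta$.

*Verification of (T2).* Let $\hat\mu_0=1-2l$ and $\hat\mu_i^\pm=l/M$. In our ordering, the partial sums of $\hat\mu$ are

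$$t_i^+=il/M,\qquad t_0=1-l,\qquad t_i^-=1-(i-1)l/M.$$

We put $F_0=2dl>t_0$. By (3.13), we can choose $F_i^\pm>t_i^\pm$, independent of $\delta$, with $F_i^++F_i^-=2d\hat\mu_0$. It suffices to find vectors $\mu^*$ with $\mu^*\to\hat\mu$ and $B^0\mu^*+F\to0$ as $\delta\to0$.

To this end we consider $\Phi=\frac12\mu^\top B^0\mu+F^\top\mu$, that is,

$$\Phi=\tfrac12\|z_1+z_2\|_2^2-2d\mu_0\Big(\sum_i\xi_i-l+\Theta\sum_i\eta_i\Big)+2d\hat\mu_0\sum_i\xi_i+\sum_iF_i^+\eta_i.$$

We fix $\mu_0=\hat\mu_0$ and $\xi_i=l/M$, and we define $\mu^*$ by minimizing the strictly convex quadratic function $\eta\mapsto\Phi$. Comparison with $\eta=0$ and (3.14) give $\frac12\|z_1\|_2^2\le o(1)\|z_1\|_2$. Hence $z_1$, $\eta$, and $\Theta\sum_i\eta_i$ tend to zero, and $\mu^*\to\hat\mu$. At $\mu^*$ we have

$$\partial_\eta\Phi=0,\qquad|\partial_\xi\Phi|\le o(1)\|z_1+z_2\|_2\to0,\qquad\partial_{\mu_0}\Phi=-2d\,\Theta\sum_i\eta_i\to0.$$

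The change of coordinates does not depend on $\delta$. Thus $B^0\mu^*+F\to0$. $\square$

*Proof of Theorem 3.5.* In cases (a) and (b), we take the configuration from Lemma 3.7, the profiles and the box $\mathcal D$ from Lemma 2.2, and the data from Lemma 3.6. Only the local solutions $u_j$ remain to be found.

By weak\* compactness, $J$ has a minimizer $u_j$ in $\{u\in\mathcal U_{\rm ad}:\mu(u)\in\lambda^j\mathcal D\}$ for every large $j$. Lemma 2.2, the expansion (3.12), and $W_B(\lambda^j\mu)=\lambda^{2j}W_B(\mu)$ show that there is $j_0$ with

$$J(u_j)<\inf\{J(u):u\in\mathcal U_{\rm ad},\ \mu(u)\in\lambda^j\partial\mathcal D\}\qquad\forall j\ge j_0. \tag{3.15}$$

Hence $\mu(u_j)$ is an interior point of $\lambda^j\mathcal D$, and $u_j$ is a local solution. Moreover, $\|u_j-\bar u\|_1=|\mu(u_j)|$ lies between two positive multiples of $\lambda^j$.

In case (c), we choose $d$ with $1<d/2<k$ and two distinct points $x_1,x_2$. For small $\varepsilon>0$ we set

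$$(y_1,\varphi_1)=(\varepsilon,0),\qquad(y_2,\varphi_2)=\Big(0,\frac{-d}{\varepsilon G^0(x_1,x_2)}\Big),\qquad\rho\equiv1,\qquad m_1(t)=m_2(t)=\frac t2.$$

Then $\mu^\top B^0\mu=\varepsilon^2\|G_1\|_2^2\mu_1^2-2d\mu_1\mu_2$, and (T1) holds. Further,

$$W_{B^0}(s/2,s/2)=\big(\tfrac12-\tfrac d4+O(\varepsilon^2)\big)s^2<0.$$

For $B$ close to $B^0$, (3.12) shows that $\bar u$ is not a local solution. $\square$

**Remark 3.8.** The last construction also works for $2<\theta\le1+\sqrt2$, with $\frac12<d/2<k$. Let $u$ vanish on the two balls of volume $s/2$ around $x_1$ and $x_2$, and equal one elsewhere. Then $E=s^2/2$, while $J''(\bar u)v^2/s^2$ is close to $-d/2<-\frac12$ for small $s$. Thus (1.8) fails, although Theorem 3.1 gives (3.7).

## 4. Numerical approximation of distributed control problems

We use the discretization of [3, Section 4]. The triangulations are quasi-uniform and cover a domain $\Omega_h\subset\Omega$. The boundary vertices lie on $\partial\Omega$, and $\partial\Omega_h$ is within distance $Ch^2$ of $\partial\Omega$. The union $\omega_h$ of the open elements contained in $\omega$ is assumed to satisfy $|\omega\setminus\omega_h|\le Ch^{p_\omega}$ with $p_\omega>n/2$. In our examples this holds, for instance, for meshes fitted to the cubes.

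The set $\mathcal U_{{\rm ad},h}$ consists of the piecewise constant functions on $\omega_h$ with values in $[\alpha,\beta]$. The discrete state $y_h$ is the continuous, piecewise linear Galerkin solution of (1.2) with the coefficient $\chi_{\omega_h}u_h$, and $\varphi_h$ is the corresponding discrete adjoint state. Given $0\le\alpha_h\to0$, the discrete problem is

$$\text{Minimize }\ J_h(u_h)=\tfrac12\|y_h-y_d\|_{L^2(\Omega_h)}^2+\tfrac{\alpha_h}2\|u_h\|_{L^2(\omega_h)}^2\ \text{ subject to }\ u_h\in\mathcal U_{{\rm ad},h}. \tag{4.1}$$

The derivative $J_h'(u_h)$ is represented by $\psi_h=-\varphi_hy_h+\alpha_hu_h$. Let $\hat u_h$ be the extension of $u_h$ to $\omega$ by $\bar u$. By [3, Lemma 4.1],

$$\|y_h-y_{\hat u_h}\|_\infty+\|\varphi_h-\varphi_{\hat u_h}\|_\infty\le Ch$$

holds uniformly in $u_h\in\mathcal U_{{\rm ad},h}$. Consequently,

$$\|\psi_h-\psi_{\hat u_h}\|_{L^\infty(\omega_h)}\le C(h+\alpha_h),\qquad\sup_{u_h\in\mathcal U_{{\rm ad},h}}|J_h(u_h)-J(\hat u_h)|\to0. \tag{4.2}$$

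**Theorem 4.1.** *Assume (A1) and (A2). Let the stationary control $\bar u$ satisfy (1.4) and one of the conditions (1.5) and (3.6). Then (1.7) holds for small $h$ in each of the following situations.*

1. *Either $\theta\le2$, or $\theta\le1+\sqrt2$ and $\operatorname{ess\,inf}\bar\rho>0$. The $\bar u_h$ are local solutions, or merely stationary points, of (4.1) with $\|\bar u_h-\bar u\|_{L^1(\omega_h)}\to0$.*
2. *We have $\theta<4$, and $\bar u_h$ minimizes $J_h$ over all $u_h\in\mathcal U_{{\rm ad},h}$ with $\|u_h-\bar u\|_{L^1(\omega_h)}\le\delta$, where $\delta$ is the radius in (1.6).*

*Proof.* Let $u$ be the extension of $\bar u_h$ by $\bar u$. Then $v=u-\bar u$ vanishes outside $\omega_h$.

In the first situation, let $x$ be a point of an element with $v(x)>0$. Then $\bar u_h>\alpha$ on this element, so the mean value of $\psi_h$ over it is non-positive. By (4.2) and the uniform Lipschitz continuity of $\psi_u$, we get $\psi_u(x)\le C(h+\alpha_h)$. The case $v(x)<0$ is symmetric. Hence $\operatorname{res}(u)\le C(h+\alpha_h)$, and (3.7) gives the claim.

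In the second situation we use a standard comparison argument, cf. [1, Proposition 4.32]. Let $w_h$ be the elementwise mean of $\bar u$. Every element on which $\bar u$ is not constant contains a zero of $\bar\psi$. So $\hat w_h-\bar u$ is supported in $\{|\bar\psi|\le Ch\}$. From (1.4), Lemma 3.2, and (3.9) we obtain

$$\|\hat w_h-\bar u\|_1\le Ch,\qquad J(\hat w_h)-J(\bar u)\le Ch^2.$$

By (4.2), the map $u_h\mapsto J(\hat u_h)-J_h(u_h)$ is Lipschitz in $L^1(\omega_h)$ with constant $C(h+\alpha_h)$. Since $J_h(\bar u_h)\le J_h(w_h)$, the growth (1.6) gives

$$cs^2\le J(u)-J(\hat w_h)+Ch^2\le C(h+\alpha_h)(s+h)+Ch^2.$$

Young's inequality yields (1.7). $\square$

Our last result shows that both bounds on $\theta$ in the first situation are optimal. Since (1.5) becomes weaker as $\theta$ grows, it is enough to consider $\theta<4$.

**Theorem 4.2.** *Consider the problem from case (a) or (b) of Theorem 3.5, any family of meshes as above, and any parameters $0\le\alpha_h\to0$. Let $\varepsilon_h>0$ tend to zero arbitrarily slowly. Then, for all small $h$, there are local solutions $\bar u_h$ of (4.1) with*

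$$\|\bar u_h-\bar u\|_{L^1(\omega_h)}\ge\varepsilon_h\qquad\text{and}\qquad\lim_{h\to0}\|\bar u_h-\bar u\|_{L^1(\omega_h)}=0.$$

*Proof.* We fix $j\ge j_0$ and denote by $w_h$ the elementwise mean of the control $u_j$ from (3.15). Then $\hat w_h\to u_j$ in $L^1(\omega)$. Hence $\mu(\hat w_h)\in\lambda^j\mathcal D$ for small $h$, and $J_h(w_h)\to J(u_j)$ by (4.2).

Let $u_{h,j}$ minimize $J_h$ over the compact set $\{u_h\in\mathcal U_{{\rm ad},h}:\mu(\hat u_h)\in\lambda^j\mathcal D\}$. By (4.2), $\limsup_{h\to0}J(\hat u_{h,j})\le J(u_j)$. In view of (3.15), there is $h_j>0$ such that $\mu(\hat u_{h,j})$ is an interior point of $\lambda^j\mathcal D$ for all $h\le h_j$. For these $h$, the control $u_{h,j}$ is a local solution of (4.1), and

$$c_1\lambda^j\le\|u_{h,j}-\bar u\|_{L^1(\omega_h)}\le c_2\lambda^j,$$

with positive constants depending only on $\mathcal D$.

Finally, let $j(h)$ be the largest integer $j\ge j_0$ with $h\le h_j$ and $c_1\lambda^j\ge\varepsilon_h$. Every fixed $j\ge j_0$ meets both requirements for small $h$. Thus $j(h)$ is well defined for small $h$ and tends to infinity. The controls $\bar u_h=u_{h,j(h)}$ have the asserted properties. $\square$
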